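# Global Guarantees for the Fixed-Point Proximity Algorithm with Continuation for the $\ell_0$ Sparse Regularization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Xu and Yan proved that an inexact fixed-point proximity algorithm converges to a local minimizer of an $\ell_0$ model, and observed that this point outperforms the solution of the $\ell_1$ model. We study the point reached when the algorithm starts at zero and its two regularization parameters are lowered gradually at a fixed ratio.

For every differentiable convex fidelity term that is bounded below, every tight frame, and summable inner errors, the final $\ell_0$ objective value is asymptotically at most the global minimum of the $\ell_1$ model with an explicitly matched weight. If the restricted condition number is $\kappa$ and the threshold stops above the noise level, then only $O(\kappa s)$ coordinates ever enter the support for an $s$-sparse target, however short the step is.

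For $p$ noiseless Gaussian measurements of a fixed $s$-sparse vector in $\mathbb R^n$, with the identity frame and exact inner solves, we prove recovery when
$$p\ge(1+\varepsilon)s+Cs_e\log(en/s_e)\qquad\text{or}\qquad p\ge Cs+(2+\varepsilon)s_e\log(n/s_e),$$
with failure probability at most $Ce^{-p/(Cs_e)}$. The quantity $s_e\le s$ measures how many entries have comparable size. The first bound approaches the limit $p=s$ at every density for signals of wide dynamic range. For independent amplitudes of finite variance and sublinear sparsity, we prove that the second bound is the sharp threshold of the algorithm. It lies strictly below the $\ell_1$ threshold unless all magnitudes are equal.

## 1 Introduction

The $\ell_0$ norm measures sparsity directly and does not shrink large coefficients. Its convex substitute, the $\ell_1$ norm, can be minimized globally but introduces a bias. Choosing the $\ell_0$ norm therefore means accepting a local minimizer in the hope that it is better than the global minimizer of the convex model.

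Shen, Xu and Zeng [16] proposed a fixed-point proximity algorithm for a model built on the Moreau envelope of the $\ell_0$ norm. Fang, Xu and Yan [10] allowed its convex subproblem to be solved inexactly and proved convergence to a local minimizer. In their regression, classification and deblurring experiments, this point is generally sparser or more accurate than the $\ell_1$ solution. Convergence alone cannot explain this. Minimizing the smooth part of the model over any coordinate subspace gives a local minimizer, and with fixed parameters the algorithm can select a very poor one (see Section 3).

The algorithm is a form of iterative hard thresholding, whose convergence theory and recovery theory require different steps. Convergence holds for steps below the inverse of the global Lipschitz constant [4, 15]. The standard recovery theorems [5, 13] use the inverse of the restricted Lipschitz constant, which is about $n/p$ times larger for $p$ measurements in dimension $n$. With the short step, the global theorem of Hesse, Luke and Neumann [12] needs a hypothesis that forces $p>n/2$.

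Lowering the threshold gradually, known as continuation, is common in practice [1, 6]. It was analyzed for the $\ell_1$ model in [18], and for hard thresholding with long steps under a coherence condition in [14]. In terms of the restricted condition number $\kappa$, the known sparsity bounds are $O(\kappa^2s)$ for hard thresholding [13], $O(\kappa s\log\kappa)$ for orthogonal matching pursuit [19], and $O(\kappa s)$ for an adaptively regularized long-step method [3].

It is also known that unequal amplitudes can help nonconvex methods, while the Gaussian threshold of $\ell_1$ minimization ignores them [2, 9]. The ratio of one coefficient to the energy of the smaller ones governs sequential detection in a known order [11]. Amplitude-dependent thresholds have been obtained for approximate message passing [17, 20], and the constant in our sharp threshold is the one that its state evolution suggests. Those results do not apply to a descent method for the $\ell_0$ model.

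Our aim is to prove global guarantees for the algorithm of [10], with continuation added. We obtain the following.

- Theorem 1 bounds the final $\ell_0$ objective value by the minimum of a matched $\ell_1$ model, in the limit of slow continuation. It assumes nothing about the measurement matrix.
- Theorem 2 gives $O(\kappa s)$ support entries and an error bound free of bias from large coefficients. It needs restricted strong convexity and a final threshold above the noise level, and it allows arbitrarily short steps.
- Theorem 3 gives the two measurement bounds in the abstract, at every density, for noiseless Gaussian data and exact inner solves.
- Theorem 4 shows, at sublinear sparsity, that the algorithm fails below the threshold of Theorem 3 for a fixed amplitude law, and that every $\ell_1$ model fails below $2s\log(n/s)$.

Two ideas drive the proofs. First, a coordinate that enters the support stays there until its gradient has been spent, so each entry costs an amount of energy independent of the step. Second, the iteration is unaffected by rotations of columns it has not yet used. This symmetry allows us to control a discontinuous iteration over unboundedly many steps.

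Section 2 reduces the model to one variable. Section 3 presents the algorithm and its basic estimates. Section 4 treats general convex fidelity terms, Section 5 treats Gaussian measurements, and Section 6 concludes.

## 2 Sparse Regularization Model

In this section, we recall the model of [10] and eliminate one of its variables.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $S(u)$ for the support of $u$, and $\mathbb R^E$ for the space of vectors supported in $E$. Index sets used as subscripts select entries or columns.

Let $\psi:\mathbb R^p\to\mathbb R$ be convex, differentiable and bounded below. Let $B\in\mathbb R^{p\times m}$, and let $D\in\mathbb R^{n\times m}$ satisfy $D^\top D=I$. For $\lambda,\gamma>0$, the $\ell_0$ model minimizes
$$F(u,v):=\psi(Bv)+\frac{\lambda}{2\gamma}\|u-Dv\|^2+\lambda\|u\|_0,\tag{2.1}$$
and the $\ell_1$ model minimizes
$$\psi(Bv)+\lambda_1\|Dv\|_1.\tag{2.2}$$

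Put $\beta:=\lambda/\gamma$ and $\mathcal S:=\operatorname{prox}_{\beta^{-1}\psi\circ B}$, and define
$$f(u):=\min_v\left\{\beta^{-1}\psi(Bv)+\tfrac12\|u-Dv\|^2\right\}.\tag{2.3}$$
The minimum is attained at $\mathcal S(D^\top u)$, and $\min_vF(u,v)=\beta(f(u)+\gamma\|u\|_0)$.

The function $f$ is the Moreau envelope of the convex function that equals $\beta^{-1}\psi(BD^\top w)$ on the range of $D$ and $+\infty$ elsewhere. Hence $f$ is convex and bounded below, and it has the $1$-Lipschitz gradient
$$\nabla f(u)=u-D\mathcal S(D^\top u).\tag{2.4}$$

If $u^*$ minimizes $f$ on $\mathbb R^{S(u^*)}$, then $(u^*,\mathcal S(D^\top u^*))$ is a local minimizer of $F$. Indeed, a nearby $u$ either has the same support or pays at least an additional $\lambda$.

## 3 Inexact Fixed-Point Proximity Algorithm with Continuation

In this section, we state the algorithm and establish three estimates for its iterates.

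**Algorithm 1.** Choose $\alpha\in(0,1)$, $\beta>0$ and a positive nonincreasing sequence $\{\gamma_k\}$. Set $u^0:=0$, and for $k\ge0$ compute
$$v^k=\mathcal S(D^\top u^k)+\epsilon^k,\qquad u^{k+1}=\mathcal H_{\sqrt{2\alpha\gamma_k}}\left((1-\alpha)u^k+\alpha Dv^k\right).$$

Here $\mathcal H_\tau$ sets to zero the entries of modulus at most $\tau$, and $\epsilon^k$ is the error of the inner loop. Each step is the update of [10] with parameters $(\beta\gamma_k,\gamma_k)$. Strong convexity in $v$ gives $\|\epsilon^k\|\le\beta^{-1}\|\nabla_vF(u^k,v^k)\|$, so the inner loop of [10] can enforce any positive tolerance.

By (2.4), the algorithm has the form
$$u^{k+1}=\mathcal H_{\eta t_k}(u^k-\eta g^k),\qquad g^k:=\nabla f(u^k)+e^k,\tag{3.1}$$
with $\eta=\alpha$, $t_k=\sqrt{2\gamma_k/\alpha}$ and $e^k=-D\epsilon^k$. We call $(i,k)$ an *entry* if $u^k_i=0\ne u^{k+1}_i$. A zero coordinate enters exactly when $|g_i^k|>t_k$.

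The following example shows why we use continuation. Take $D=I$, $\beta=1$ and $t_k\equiv t$. Let $B=w^\top$, where $w_1=1/\sqrt2$ and $w_i=(2n-2)^{-1/2}$ for $i>1$. Let $\psi(z)=\frac12(z-y)^2$ with $y=3t\sqrt n$. The exact iterates are $u^k=(1-(1-\alpha/2)^k)yw$, and their limit has objective value $n\gamma$. The global minimum of $F$ is at most $\gamma$, and the minimum of (2.2) is at most $3\sqrt{2n}\,t\lambda_1$.

We now fix a comparison vector $x$. In the next three lemmas, $x$ and the iterates under consideration lie in a subspace $\mathbb R^E$. On this subspace, $f$ is $\mu$-strongly convex with $\mu\ge0$ and has an $L$-Lipschitz gradient, where $\eta L\le\alpha$. We write
$$h^k:=u^k-x,\quad \Delta_k:=f(u^k)-f(x),\quad d^k:=\frac{u^k-u^{k+1}}{\eta},\quad \xi^k:=d^k-g^k.$$
By (3.1), $\xi^k$ vanishes on $S(u^{k+1})$ and $\|\xi^k\|_\infty\le t_k$. We also set
$$V_l:=\eta\sum_{k<l}\frac{\|d^k\|^2}{t_k^2},\qquad \mathcal E:=\sum_{k\ge0}\frac{\|e^k\|^2}{t_k^2},\qquad \omega_0:=t_0^{-2},\qquad \omega_k:=t_k^{-2}-t_{k-1}^{-2}\quad(k\ge1).$$

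**Lemma 1.** *For $l\ge1$,*
$$\frac{1-\alpha}4\,\eta\sum_{k<l}\|d^k\|^2\le f(0)-f(u^l)+\frac{\eta}{1-\alpha}\sum_{k<l}\|e^k\|^2,\tag{3.2}$$
$$\frac{\Delta_l}{t_{l-1}^2}+\frac\eta2\|u^l\|_0+\frac{1-\alpha}4V_l\le\sum_{k<l}\omega_k\Delta_k+\frac{\eta\mathcal E}{1-\alpha}.\tag{3.3}$$

*Proof.* The vector $u^{k+1}$ minimizes
$$\langle g^k,u-u^k\rangle+\frac1{2\eta}\|u-u^k\|^2+\frac{\eta t_k^2}2\|u\|_0.\tag{3.4}$$
We compare it with $u=u^k$, use smoothness of $f$, and apply Young's inequality to $\langle e^k,d^k\rangle$. This gives
$$\frac{1-\alpha}4\eta\|d^k\|^2+\frac{\eta t_k^2}2\left(\|u^{k+1}\|_0-\|u^k\|_0\right)\le\Delta_k-\Delta_{k+1}+\frac{\eta}{1-\alpha}\|e^k\|^2.$$
The $\ell_0$ terms have a nonnegative sum, because $u^0=0$ and $t_k$ is nonincreasing. Summation therefore yields (3.2). Division by $t_k^2$ and summation by parts yield (3.3). ∎

**Lemma 2.** *We have*
$$\Delta_{k+1}\le\frac{(1-\eta\mu)\|h^k\|^2-\|h^{k+1}\|^2}{2\eta}+t_k\sum_{i\notin S(u^{k+1})}|x_i|+\|e^k\|\|h^{k+1}\|.\tag{3.5}$$
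*If $\mu>0$ and $\phi(t):=\sum_i(t|x_i|-\mu x_i^2/8)_+$, then*
$$\Delta_{k+1}\le\frac{(1-\eta\mu)\|h^k\|^2-(1-\eta\mu/2)\|h^{k+1}\|^2}{2\eta}+\phi(t_k)+\frac2\mu\|e^k\|^2.\tag{3.6}$$

*Proof.* Smoothness and strong convexity at $u^k$ give
$$\Delta_{k+1}\le\langle d^k-\xi^k-e^k,h^{k+1}\rangle+\frac\eta2\|d^k\|^2-\frac\mu2\|h^k\|^2.$$
The terms containing $d^k$ add up to $(\|h^k\|^2-\|h^{k+1}\|^2)/(2\eta)$. Moreover, $-\langle\xi^k,h^{k+1}\rangle=\langle\xi^k,x\rangle$. This proves (3.5).

Outside $S(u^{k+1})$ we have $h^{k+1}_i=-x_i$. The second term of (3.5) is thus at most $\phi(t_k)+\frac\mu8\|h^{k+1}\|^2$. The last term is at most $\frac2\mu\|e^k\|^2+\frac\mu8\|h^{k+1}\|^2$. This proves (3.6). ∎

The usual count of support changes [15] charges each entry for a single step, and gives the bound $V_\infty/\eta$. The next lemma removes the dependence on the step from this bound.

**Lemma 3.** *The total number of entries is at most $4LV_\infty+2\mathcal E/(\eta L)$.*

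*Proof.* We may assume $V_\infty<\infty$, so that $d^k\to0$. Let $(i,a)$ be an entry. By symmetry, assume $g_i^a<-t_a$. Let $b\le\infty$ be the first index after $a$ with $g_i^b\ge0$.

For $a\le k<b$, the coordinate increases and stays above $\eta t_a\ge\eta t_k$. Hence $d_i^k=g_i^k$ for these $k$. By telescoping and convexity of $r\mapsto(r_-)^2$,
$$t_a^2<(g_i^a)^2\le2\sum_{a\le k<b}|d_i^k|\,|g_i^{k+1}-g_i^k|.$$
For a fixed $i$, different entries give disjoint intervals $[a,b)$. Since $t_k\le t_a$ on each interval, the number of entries is at most
$$2\sum_k\frac{\|d^k\|\left(L\eta\|d^k\|+\|e^k\|+\|e^{k+1}\|\right)}{t_k^2}\le2LV_\infty+4\sqrt{V_\infty\mathcal E/\eta}.$$
Young's inequality completes the proof. ∎

## 4 Analysis for Convex Fidelity Terms

In this section, we bound the quality of the local minimizer found by Algorithm 1. In both results $\gamma_k$ eventually equals a constant $\gamma$. We put $t:=\sqrt{2\gamma/\alpha}$, and $F$ refers to the final parameters $(\lambda,\gamma)$, where $\lambda=\beta\gamma$.

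**Theorem 1.** *Let $\gamma_k:=\gamma\max\{1,N/(k+1)\}$ for a positive integer $N$. Suppose that $\|\epsilon^k\|\le\delta_k$, where $\{\delta_k\}$ is summable and independent of $N$. Put $F_N:=\limsup_k\min_vF(u^k,v)$. Then*
$$\limsup_{N\to\infty}F_N\le\inf_v\left\{\psi(Bv)+\lambda_1\|Dv\|_1\right\},\qquad\lambda_1:=\lambda\sqrt{\frac8{\alpha\gamma}}.\tag{4.1}$$
*For each $N$, the support of $u^k$ is eventually a fixed set $S^*$. If $f$ attains its minimum on $\mathbb R^{S^*}$, then $(u^k,v^k)$ converges to a local minimizer of $F$ with value $F_N$.*

The attainment condition is the fixed-point hypothesis of [10]. Inequality (4.1) compares objective values, not fidelity and sparsity separately. A point with such a value can also be obtained by thresholding an $\ell_1$ solution; the theorem says that the $\ell_0$ iteration finds one itself. By the example in Section 3, the bound fails without continuation.

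The weight $\lambda_1$ is optimal up to the factor $2/\sqrt\alpha$, even for global minimizers of $F$. To see this, take $n=1$ and $f(u)=\frac a2(u-\sqrt{2\gamma/a})^2$ with $a\uparrow1$. The minimum of $f+\gamma\|\cdot\|_0$ is $\gamma$, while the minimum of (2.2) falls below $\beta\gamma$ for every fixed $\lambda_1<\lambda/\sqrt{2\gamma}$, and that of $f+w|\cdot|$ falls below $\gamma$ for every fixed $w<\sqrt{2\gamma}$. The stated factor refers to the second comparison, which is the stronger inequality (4.3) proved below. For (2.2) itself, the example gives the factor $4/\sqrt\alpha$.

**Theorem 2.** *Let $x$ have $s\ge1$ nonzero entries. Let $0<\mu\le L\le1$ and $\kappa:=L/\mu$, and let $K>322\kappa s/(1-\alpha)$ be an integer. Suppose that, for every $E\supseteq S(x)$ with $|E|\le s+K$, the restriction of $f$ to $\mathbb R^E$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and is bounded below by $f(x)-\sigma$. Let $t_k=t_0q^{\min\{k,N\}}$ with $q>0$, where*
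$$t_0\ge\|\nabla f(0)\|_\infty,\qquad 1-\frac{\alpha\mu}2\le q^2<1,\qquad t^2\ge\frac{\mu\sigma}s,\qquad\sum_k\frac{\|\epsilon^k\|^2}{t_k^2}\le\alpha(1-\alpha)L.$$
*Then Algorithm 1 makes at most $322\kappa s/(1-\alpha)$ entries. It converges to a local minimizer $(u^*,v^*)$ of $F$, and*
$$f(u^*)+\frac\mu4\|u^*-x\|^2\le f(x)+\frac{t^2}\mu\,\#\{i:0<|x_i|<4t/\mu\}.\tag{4.2}$$
*In particular, $u^*=x$ if $x$ minimizes $f$ and $t\le\frac\mu4\min_{i\in S(x)}|x_i|$.*

As an illustration, let $\psi=\frac12\|\cdot-y\|^2$, let $D$ be orthogonal, and let $BB^\top=aI$, as in inpainting or partial Fourier sampling. Then $f(u)=\|BD^\top u-y\|^2/(2\beta+2a)$. The convexity and smoothness hypotheses hold with $\kappa\le3$ if $BD^\top$ has restricted isometry constant at most $1/2$ of order $\lceil1000s/(1-\alpha)\rceil$. No lower bound on $p/n$ is needed.

**Proof of Theorem 1.** We use Lemmas 1 and 2 with $E=\{1,\dots,n\}$, $\mu=0$ and $L=1$. By (3.2), $\sum_k\|d^k\|^2$ is bounded independently of $N$. For a fixed $x$, the Cauchy–Schwarz inequality then gives $\|h^k\|=O(\sqrt N)$ for $k\le N$. Also $\sum_{k<N}t_k\le2Nt$. Summing (3.5), we obtain
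$$\sum_{k<N}\Delta_k\le\Delta_0+\frac{\|x\|^2}{2\alpha}+2Nt\|x\|_1+O(\sqrt N).$$

We have $\omega_k=1/(Nt^2)$ for $k<N$ and $\omega_k=0$ afterwards. For $l\ge N$, inequality (3.3) therefore yields
$$\Delta_l+\gamma\|u^l\|_0\le\frac1N\sum_{k<N}\Delta_k+\frac\alpha{1-\alpha}\sum_k\delta_k^2\min\left\{1,\frac{k+1}N\right\}.$$
The last sum tends to zero as $N\to\infty$. Hence, for every $x$,
$$\limsup_{N\to\infty}F_N\le\beta\left(f(x)+2t\|x\|_1\right).\tag{4.3}$$
Taking $x=Dv$ and using $\beta f(Dv)\le\psi(Bv)$ gives (4.1).

A change of support forces $\|d^k\|>t$, so the support is eventually a fixed set $S^*$. From then on, (3.1) is gradient descent on $\mathbb R^{S^*}$ with summable errors. Iteration of an averaged nonexpansive map with summable errors converges to a fixed point whenever one exists [7]. The limit minimizes $f$ on $\mathbb R^{S^*}$ and has support $S^*$, since the nonzero entries of the iterates exceed $\alpha t$ in modulus. By Section 2, it gives a local minimizer of $F$. ∎

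**Proof of Theorem 2.** We first consider iteration (3.1) restricted to one admissible subspace $\mathbb R^E$, with errors $e^k_E$.

For $k<N$ we have $\omega_{k+1}=(q^{-2}-1)t_k^{-2}\le\alpha\mu t_k^{-2}$, and all later weights vanish. Multiply (3.6) by $\omega_{k+1}$ and sum over $k<N$. Since $1-\alpha\mu\le q^2(1-\alpha\mu/2)$, every $\|h^k\|^2$ with $k\ge1$ receives a nonpositive coefficient. The coefficient of $\|h^0\|^2=\|x\|^2$ is at most $\mu/(4t_0^2)$. Strong convexity also gives $\Delta_0\le t_0\|x\|_1-\frac\mu2\|x\|^2$. Consequently,
$$\sum_k\omega_k\Delta_k\le\omega_0\phi(t_0)+\sum_{k<N}\omega_{k+1}\phi(t_k)+2\alpha\mathcal E\le\int_0^\infty\phi(r/q)\frac{2\,dr}{r^3}+2\alpha\mathcal E.$$

Each nonzero $x_i$ contributes exactly $8/(\mu q^2)\le16/\mu$ to the integral, whatever its size. By (3.3) and $\Delta_l\ge-\sigma$,
$$\frac{1-\alpha}4V_\infty\le\frac\sigma{t^2}+\frac{16s}\mu+3\le\frac{20s}\mu.$$
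Lemma 3 now bounds the number of entries by
$$\frac{320\kappa s}{1-\alpha}+2\le\frac{322\kappa s}{1-\alpha}<K.$$

Suppose that the unrestricted iteration uses more than $K$ indices outside $S(x)$. Let $E$ consist of $S(x)$ and the first $K$ of these indices, with simultaneous entries ordered arbitrarily. The restricted iteration agrees with the unrestricted one up to the step at which an index outside $E$ first enters, and it agrees on $E$ at that step. It therefore makes at least $K$ entries, which is a contradiction. Thus the iterates stay in an admissible subspace, and the bound on entries applies to them.

It follows that the support is eventually a fixed set $S^*$. Since $d^k\to0$ and $e^k\to0$, strong convexity shows that $u^k$ converges to the minimizer $u^*$ of $f$ on $\mathbb R^{S^*}$. As before, this gives a local minimizer of $F$. Outside $S^*$ we have $|\nabla_if(u^*)|\le t$. Strong convexity at $u^*$ then gives
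$$f(u^*)-f(x)+\frac\mu4\|u^*-x\|^2\le\sum_{i\notin S^*}\left(t|x_i|-\frac\mu4x_i^2\right),$$
which implies (4.2). ∎

## 5 Analysis for Gaussian Measurements

In this section, we estimate the number of measurements that Algorithm 1 needs and compare it with the number needed by the $\ell_1$ model.

Let $D=I$ and $p\le n$, and let $B\in\mathbb R^{p\times n}$ have independent $N(0,1/p)$ entries. Fix $x\ne0$ with support $S$ and $s:=|S|$, and let $\psi(z)=\frac12\|z-Bx\|^2$. The inner problems are solved exactly, and $\beta>0$ is arbitrary. Define
$$M:=(\beta+n/p)^{1/2}(\beta I+BB^\top)^{-1/2},\qquad W:=MB,\qquad A:=W^\top W.$$
After multiplying $f$ by $\beta+n/p$, Algorithm 1 takes the form (3.1) with
$$f(u)=\tfrac12\|W(u-x)\|^2,\qquad\eta=\frac\alpha{\beta+n/p},\qquad t_k=\frac{\sqrt{2\alpha\gamma_k}}\eta,\qquad e^k=0.$$
Note that $\eta\|A\|\le\alpha$ and $\eta\le p/n$.

We use a schedule, independent of $B$, of the form
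$$t_k=t_0(1-c\eta)^k,\qquad t_0\ge\|x\|,\tag{5.1}$$
and we call $c>0$ its *rate*. The *effective sparsity* of $x$ is
$$s_e:=\sup_{r>0}\frac1{r^2}\sum_{|x_i|\le r}x_i^2\in[1,s].\tag{5.2}$$

**Theorem 3.** *Let $\alpha,\varepsilon\in(0,1)$. There is $c_0=c_0(\varepsilon)>0$ such that, for every rate $c\in(0,c_0]$, there is $C=C(\alpha,\varepsilon,c)$ with the following property. If*
$$p\ge(1+\varepsilon)s+Cs_e\log(en/s_e)\tag{5.3}$$
*or*
$$p\ge Cs+(2+\varepsilon)s_e\log(n/s_e),\tag{5.4}$$
*then, with probability at least $1-Ce^{-p/(Cs_e)}$, we have $\|u^k-x\|\le C\sqrt{s_e}\,t_k$ for all $k$. In particular, $u^k$ and $v^k$ converge to $x$.*

Suppose, for example, that the magnitudes are $R^{i/s}$ for $1\le i\le s$. Then $s_e\le1+s/(2\log R)$. Fix a density $s/n\in(0,1)$ and a small $\varepsilon$. For a large constant $R$ and large $n$, about $(1+2\varepsilon)s$ measurements suffice with probability at least $1-\varepsilon$. Fewer than $s$ measurements cannot determine a generic vector even on a known support. By contrast, $\ell_1$ minimization needs $(1+c')s$ measurements, where $c'>0$ depends only on the density [2, 9].

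For the converse we consider the regime
$$s\to\infty,\qquad Q:=n/s\to\infty,\qquad p\sim2\delta s\log Q,\tag{5.5}$$
with $\delta>0$ fixed. We say that an event holds *with high probability* if its probability tends to one.

**Theorem 4.** *In the regime (5.5), the following statements hold with high probability.*

*(a) Fix $\alpha\in(0,1)$ and any rate $c>0$. Suppose that $\|x\|^2=O(s)$ and $\sum_{|x_i|\le1}x_i^2\ge\rho_0s$ for a constant $\rho_0>\delta$. Then $\inf_k\|u^k-x\|^2\ge(\rho_0-o(1))s$.*

*(b) For every differentiable convex fidelity term and every $\lambda_1>0$, each minimizer of (2.2) has at most $(\delta+o(1))s$ nonzero entries in $S$. The same holds for each minimizer of $\|v\|_1$ subject to $Bv=Bx$.*

**Corollary 5.** *In the regime (5.5), let the nonzero entries of $x$ be independent copies of a variable $X$, independent of $B$, with $\mathbb P(X=0)=0$ and $\mathbb EX^2<\infty$. Put*
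$$\rho:=\sup_{r>0}r^{-2}\,\mathbb E\left[X^2\mathbf 1_{|X|\le r}\right].$$
*With high probability, the algorithm converges to $x$ if $\delta>\rho$ and its rate is a small enough constant. If $\delta<\rho$, it fails with high probability for each constant rate. The $\ell_1$ models fail to recover $x$ whenever $\delta<1$.*

*Proof.* The functions $a\mapsto(a/r)^2\mathbf 1_{a\le r}$ on $[0,\infty)$ have total variation $2$. The Glivenko–Cantelli theorem therefore gives $s_e/s\to\rho$. For $\delta>\rho$, apply (5.4). For $\delta<\rho$, rescale $x$ and apply Theorem 4(a). The last assertion follows from Theorem 4(b). ∎

The supremum defining $\rho$ is attained, by upper semicontinuity. Hence $\rho<1$ unless $|X|$ is constant. We have $\rho=1/3$ for amplitudes uniform on $[-1,1]$, and $\rho\approx0.214$ for centered Gaussian amplitudes.

### 5.1 Probabilistic tools

We use the following bound from [8]. For an $a\times b$ standard Gaussian matrix with $b\le a$, all singular values lie within $\sqrt b+r$ of $\sqrt a$, except with probability $2e^{-r^2/2}$.

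Thus the singular values of $B$ lie within $2$ of $\sqrt{n/p}$, except with probability $2e^{-p/2}$. Each nonzero eigenvalue of $A$ is a weighted mean of $n/p$ and an eigenvalue of $BB^\top$. On this event,
$$\left(1+2\sqrt{p/n}\right)^{-1}I\preceq M\preceq\left(1-2\sqrt{p/n}\right)_+^{-1}I,\qquad\|A\|\le\left(1+2\sqrt{p/n}\right)^2\frac np.\tag{5.6}$$

We also need a sampling inequality. Let $w(\tau)\in\mathbb R^I$ be a Lipschitz curve starting at $0$. Let $\Gamma$ be a uniformly random subset of $I$ with $\min\{G,|I|\}$ elements. Let $Y(\tau)$ be the mean of $w(\tau)$ over $\Gamma$ minus its mean over $I$. Then $\mathbb EY^2\le\|w\|^2/(G|I|)$, and the same bound holds for the derivatives. Since $\sup Y^2\le2\int|Y||Y'|$,
$$\mathbb E\sup_\tau Y(\tau)^2\le\frac2{G|I|}\int\|w\|\|w'\|\,d\tau.\tag{5.7}$$

Let $a(\tau)$ be the piecewise linear curve with $a(-1)=0$ and $a(k)=g^k/t_k$ for $k\ge0$. A coordinate can enter only when $|a_i|$ exceeds $1$. The next lemma bounds the chance that this happens in a random set of indices outside $S$.

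**Lemma 6.** *Let an index $N$ and an event $\Omega$ be determined by $B$. Suppose that, on $\Omega$, we have $N<\infty$ and*
$$\max_{\tau\le N}\|a(\tau)\|^2\le\frac{n-s}{z^2},\qquad\int_{-1}^N\|a\|\|a'\|\,d\tau\le\Lambda(n-s),\tag{5.8}$$
*where $z,\Lambda>0$ are deterministic. Let $G$ be a positive integer, and let $\Gamma$ be a uniformly random subset of $S^c$ with $\min\{G,n-s\}$ elements, independent of $B$. Then, for $\chi\in(0,1]$ and $\nu\in(0,1/10]$,*
$$\mathbb P\Big(\Omega,\ \max_{k\le N}\|a_\Gamma(k)\|_\infty\ge\chi\Big)\le G^{-\nu}+\frac{4\Lambda z^4}{\nu^2G}+C_{\nu,\chi}\,\Lambda G^{1+\nu}e^{-(1-5\nu)\chi^2z^2/2}.$$

*Proof.* Condition on $B\in\Omega$. Apply (5.7) to $w_i=\min\{a_i^2,1\}$ for $i\in S^c$, noting that $\|w\|\|w'\|\le2\|a\|\|a'\|$. The Cauchy–Schwarz inequality also gives $\mathbb E\int\|a_\Gamma\|\|a'_\Gamma\|\le\Lambda|\Gamma|$. By Markov's inequality, except with probability $4\Lambda z^4/(\nu^2G)+G^{-\nu}$,
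$$\max_{\tau\le N}\sum_{i\in\Gamma}\min\{a_i^2,1\}\le\frac{(1+\nu)|\Gamma|}{z^2},\qquad\int_{-1}^N\|a_\Gamma\|\|a_\Gamma'\|\le G^\nu\Lambda|\Gamma|.\tag{5.9}$$

Consider the modified iteration in which the coordinates in $\Gamma$ are held at zero, and let $\hat a$ be its curve. Let $\tau_1$ be the supremum of the times $\tau$ for which
$$\max_{[-1,\tau]}\|\hat a_\Gamma\|^2\le\frac{(1+\nu)|\Gamma|}{z^2},\qquad\int_{-1}^\tau\|\hat a_\Gamma\|\|\hat a'_\Gamma\|\le G^\nu\Lambda|\Gamma|.$$
The curves $a$ and $\hat a$ agree until $\|a_\Gamma\|_\infty$ first reaches $\chi$. If this happens by time $N$ and (5.9) holds, then $\|\hat a_\Gamma\|_\infty$ reaches $\chi$ by time $\tau_1$. It remains to bound the probability of this last event.

Fix $\Gamma$, and replace $B$ by $BO$, where $O$ is an independent Haar orthogonal map on $\mathbb R^\Gamma$ and the identity on the other coordinates. This preserves the law of $B$. It leaves $BB^\top$, $Bx$, the modified iterates and $\tau_1$ unchanged, and it replaces $\hat a_\Gamma$ by $O^\top\hat a_\Gamma$.

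Given $B$, each coordinate of the new curve has the form $Z=\langle o,\hat a_\Gamma\rangle$, with $o$ uniform on the unit sphere. Put $\sigma_0:=\|\hat a_\Gamma\|/\sqrt{|\Gamma|}$ and $\sigma_1:=\|\hat a_\Gamma'\|/\sqrt{|\Gamma|}$. Then $\mathbb P(|Z|\ge r)\le2e^{-r^2/(2\sigma_0^2)}$, and the same bound holds for $Z'$ with $\sigma_1$. For $\tau\le\tau_1$, Hölder's inequality gives
$$\mathbb E\left[|Z'|\mathbf 1_{|Z|\ge(1-\nu)\chi}\right]\le C_\nu\sigma_1e^{-(1-3\nu)\chi^2/(2\sigma_0^2)}\le C_{\nu,\chi}\,\sigma_0\sigma_1e^{-(1-5\nu)\chi^2z^2/2}.$$
In the last step we used $e^{-\nu\chi^2/(2\sigma_0^2)}\le C_{\nu,\chi}\sigma_0$ and $\sigma_0^2\le(1+\nu)/z^2$.

If $|Z|$ reaches $\chi$, then $\int|Z'|\mathbf 1_{|Z|\ge(1-\nu)\chi}\ge\nu\chi$. Since $\int_{-1}^{\tau_1}\sigma_0\sigma_1\le G^\nu\Lambda$, Markov's inequality and a union bound over $\Gamma$ give the third term. ∎

For a positive integer $j$, let $N_j\le\infty$ be the first $k$ such that $u^1,\dots,u^{k+1}$ together use at least $j$ indices outside $S$. The iterates $u^k$ with $k\le N_j$ then lie in some $\mathbb R^{S\cup J}$ with $|J|<j$.

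If $G\ge n/j$, the set $\Gamma$ meets any given $j$ indices of $S^c$ with probability at least $1/2$. We therefore have the following consequence of Lemma 6.

$(\ast)$ *If $N=N_j$ on $\Omega$ and $G\ge n/j$, then $\mathbb P(\Omega)$ is at most twice the bound of Lemma 6 with $\chi=1$.*

### 5.2 Recovery above the threshold

**Proof of Theorem 3.** Put $\nu:=\varepsilon/50$, and let $\zeta>0$ be sufficiently small in terms of $\varepsilon$. Set $\mu:=\zeta^2/9$ and $c_0:=\min\{\mu/8,\nu^2/2\}$. Implicit constants depend only on $\alpha,\varepsilon,c$.

Under (5.4) with large $C$ we have $s\le\zeta^2p$. We may also assume $p\le\zeta^2n$ in that case. Otherwise $s_e\le n/C$ gives $s_e\log(en/s_e)\le p\log(eC)/(\zeta^2C)$, so that (5.4) with large $C$ implies (5.3) with any prescribed constant.

*Step 1: conditioning.* Choose $\theta\in(0,\zeta^2]$ with $\theta(2+\log(1/\theta))\le\zeta^2/4$, and let $j:=\lceil\theta p/\log(en/p)\rceil$. There are at most $e^{\zeta^2p/4}$ sets $J$ with $|J|<j$. Except with probability $4e^{-\zeta^2p/4}$, the bounds (5.6) hold and all singular values of all the matrices $B_{S\cup J}$ lie within $\sqrt{s/p}+2\zeta\le1-\zeta$ of $1$.

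We work on this event. For $E=S\cup J$,
$$\mu I\preceq A_{EE}\preceq144I.$$
For the upper bound, use $\|M\|\le2$ when $p\le n/16$, and $\|A\|\le9n/p$ otherwise. Let $N:=N_j$, let $E$ be such a set containing the supports of the iterates $u^k$ with $k\le N$, and put $L:=\|A_{EE}\|$.

*Step 2: the trajectory.* For $0<|x_i|\le r$ we have $|x_i|=x_i^2/r+\int_{|x_i|}^rx_i^2\tau^{-2}d\tau$. Hence $\sum_{|x_i|\le r}|x_i|\le2s_er$, and so $\phi(t)\le16s_et^2/\mu$. Summing a geometric series for each $i$ also gives $\eta\sum_k\phi(t_k)/t_k^2\le8s/(\mu c)$.

Put $y_k:=\|h^k\|^2/t_k^2$, so that $y_0\le1$. Since $\Delta_{k+1}\ge0$, inequality (3.6) yields
$$y_{k+1}\le(1-\eta\mu/4)y_k+6\eta\,\phi(t_k)/t_k^2\qquad(k<N).$$
It follows that
$$\sup_{k\le N}y_k=O(s_e),\qquad\eta\sum_{k\le N}y_k=O(s).\tag{5.10}$$
If $N=\infty$, this is the asserted error bound. It remains to show that $N<\infty$ is unlikely.

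We have $\Delta_k\le Lt_k^2y_k/2$, and $\omega_kt_k^2\le2c\eta$ for $k\ge1$. Thus (3.3) and (5.10) give $V_N=O(s)$. Furthermore,
$$\|a(k)\|^2\le\|A\|Ly_k,\qquad\|a(k+1)-a(k)\|\le\eta\sqrt{\|A\|L}\left(\frac{\|d^k\|}{t_k}+c\sqrt{y_{k+1}}\right).$$
By the Cauchy–Schwarz inequality, $\int_{-1}^N\|a\|\|a'\|=O(ns/p)$. Since $n-s\ge\varepsilon n/2$, condition (5.8) holds with $\Lambda=O(1)$ and with $z^2$ equal to a positive constant times $p/s_e$.

*Step 3: the constant under (5.4).* In this case $s\le\zeta^2p$ and $p\le\zeta^2n$. Hence $\eta\le1/2$ and $\|A_{EE}-I\|\le\nu^2/4$. With $w^k:=(A_{EE}-I)h^k$, we have on $E$
$$h^{k+1}=(1-\eta)h^k-\eta w^k-\eta\xi^k.$$

Let $\bar x_i^k:=|x_i|$ if $(1-\nu)|x_i|<t_k$, and let $\bar x_i^k:=0$ otherwise. If $u_i^{k+1}=0$ and $(1-\nu)|x_i|<t_k$, then $|h_i^{k+1}|=\bar x_i^k$. In every other case $|\xi_i^k|\le(1-\nu)|h_i^{k+1}|$, which gives
$$|h_i^{k+1}|\le(1-\nu\eta)|h_i^k|+2\eta|w_i^k|.$$
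The entrywise maximum $\bar h^k:=\max\{|h^k|,\bar x^k\}$ therefore satisfies
$$\bar h^{k+1}\le(1-\nu\eta)\bar h^k+\nu\eta\,\bar x^k+2\eta|w^k|.$$

By (5.2), $\|\bar x^k\|\le\sqrt{s_e}\,t_k/(1-\nu)$. Let $Y:=\sqrt{s_e}/(1-\nu)^2$. If $\|\bar h^k\|\le Yt_k$, then
$$\|\bar h^{k+1}\|\le(1-\nu^2\eta/2)Yt_k\le Yt_{k+1}.$$
By induction, $y_k\le s_e/(1-\nu)^4$ for $k\le N$. In view of (5.6), we may now take $z^2=(1-5\nu)p/s_e$.

*Step 4: conclusion.* Let $G:=\lceil e^{(1-7\nu)z^2/2}\rceil$. Under either hypothesis, a large $C$ ensures that $G\ge n/(\theta s_e)\ge n/j$. Apply $(\ast)$ to the intersection of the event of Step 1 with $\{N<\infty\}$.Since $(1+\nu)(1-7\nu)\le1-6\nu$, each of the three terms in Lemma 6 is $O(e^{-\nu z^2/4})$. This proves the probability bound. Finally, $v^k=\mathcal S(u^k)\to\mathcal S(x)=x$. ∎

### 5.3 Failure below the threshold

We now assume (5.5) and write $\ell:=\log Q$. With high probability,
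$$\|M-I\|=o(1),\qquad\|A\|\le(1+o(1))\frac np,\qquad\|W_S\|\le1+o(1).$$
The next lemma says that every residual correlates strongly with many columns.

**Lemma 7.** *For each $\delta'>\delta$ there is $b'>0$ such that, with high probability, every $r\in\mathbb R^p$ satisfies $(W^\top r)_i^2\ge\|r\|^2/(\delta's)$ for at least $sQ^{b'}$ indices $i$.*

*Proof.* Choose $\theta\in(\delta/\delta',1)$ and put $Z:=\sqrt pB^\top$. For a fixed unit vector $r$, the number of indices with $|(Zr)_i|\ge\sqrt{2\theta\ell}+1$ is binomial with mean $sQ^{1-\theta+o(1)}$.

The unit sphere has a $Q^{-1}$-net with at most $(3Q)^p=e^{O(s\ell^2)}$ points. By Chernoff's bound, with high probability the count is at least half its mean at every net point. Since $\|Z\|\le3\sqrt n$, moving to the nearest net point changes at most $9n/Q^2\le s$ coordinates by more than $1$.

Thus every unit vector $r$ has at least $sQ^{(1-\theta)/2}$ indices with $(B^\top r)_i^2\ge2\theta\ell/p\sim\theta/(\delta s)$. The lemma follows from $W^\top r=B^\top Mr$. ∎

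**Proof of Theorem 4.** We begin with (b). For any of the minimizers $\hat v$ in question, optimality provides a vector $r$ with $W^\top r\in\partial\|\hat v\|_1$. Since $\|W^\top r\|_\infty\le1$, Lemma 7 gives $\|r\|^2\le(\delta+o(1))s$. Therefore
$$|S\cap S(\hat v)|\le\|W_S^\top r\|^2\le(\delta+o(1))s.$$

For (a), let $T:=\{i\in S:|x_i|\le1\}$, so that $\rho_0s\le|T|\le s$. Fix $\chi>0$ with
$$\sqrt{\delta/\rho_0}+(1+1/\rho_0)\chi<1.\tag{5.11}$$
Put $b:=\chi^2/4$ and $j:=\lceil sQ^b\rceil$. Let $\bar N$ be the first index with $t_{\bar N}\le1/\ell$, and let $N:=\min\{N_j,\bar N\}$.

By the singular value bound and a union bound, with high probability $\|W_E\|^2=O(Q^b)$ for all $|E|\le s+j$. We work on this event and on those described above.

*Step 1: the residual.* Let $r^k:=Wh^k$ and $R_k:=\|r^k\|^2+\eta t_k^2\|u^k\|_0$. In (3.4), compare $u^{k+1}$ with the vector obtained from $u^k$ by subtracting $\eta g_i^k$ at those indices where $|g_i^k|>t_k$. Since $\eta\|A\|\le1$, this gives
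$$R_{k+1}\le R_k-\eta\sum_i\left((g_i^k)^2-t_k^2\right)_+.\tag{5.12}$$

Fix $\delta'>\delta$, and for $K\le n$ put $H:=(\delta's+\eta K)/(1-c\eta)^2$. Note that $H=O(s\ell)$. We claim that $R_k\le Ht_k^2$ as long as all earlier iterates have at most $K$ nonzero entries. This holds for $k=0$. For the induction step there are two cases.

- If $\|r^k\|^2\le\delta'st_k^2$, then $R_{k+1}\le R_k\le(\delta's+\eta K)t_k^2=Ht_{k+1}^2$.
- Otherwise, apply Lemma 7 with a constant strictly between $\delta$ and $\delta'$. The sum in (5.12) is at least a constant times $sQ^{b'}t_k^2$, which exceeds $2cHt_k^2$. Hence $R_{k+1}\le(1-2c\eta)Ht_k^2\le Ht_{k+1}^2$.

Take first $K=n$ and then $K=s+j$, for which $\eta K=o(s)$. We obtain
$$\|r^k\|^2=O(s\ell t_k^2)\ \text{ for all }k,\qquad\|r^k\|^2\le(\delta+o(1))st_k^2\ \text{ for }k\le N.\tag{5.13}$$

*Step 2: the support.* We have $\|r^k\|^2\le R_0=O(s)$. Inequality (3.2) gives $\eta\sum_k\|d^k\|^2=O(s)$, and (5.1) gives $\eta\sum_{k\le\bar N}t_k^{-2}=O(\ell^2)$.

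Let $\bar r$ be the polygon through $0,r^0/t_0,\dots,r^N/t_N$. By the Cauchy–Schwarz inequality, its length is at most
$$\frac{\sqrt{R_0}}{t_N}+\eta\sum_{k<N}\frac{\|Wd^k\|}{t_k}=O\left(\ell\sqrt{sQ^b}\right).$$
Together with (5.13), this gives
$$\int\|\bar r\|\|\bar r'\|=O(s\ell Q^{b/2}).\tag{5.14}$$
Since $a=W^\top\bar r$, condition (5.8) holds with $z^2=(2-o(1))\ell$ and $\Lambda=O(Q^{b/2})$.

Apply $(\ast)$ on the event $N_j\le\bar N$, with $G=\lceil Q^{1-b}\rceil$ and $\nu=b/20$. The first two terms tend to zero, and the third is at most $Q^{-b/2+6\nu+o(1)}$. Hence $N=\bar N$ with high probability.

*Step 3: two random samples.* Now let $G:=\lceil Q^b\rceil$. Choose uniformly random sets $\Gamma_0\subset S^c$ and $\Gamma_1\subset T$, both of size $\min\{G,|T|\}$, independently of $B$.

We may regard $\Gamma_0$ as a subset of the sample in Lemma 6. With $\nu=1/10$, the third term of that lemma is at most $Q^{-2b/5+o(1)}$, and the other two terms also tend to zero. Thus, with high probability,
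$$\|a_{\Gamma_0}(k)\|_\infty<\chi\qquad(k\le\bar N).\tag{5.15}$$

By (5.13) and $\|x_T\|^2\ge\rho_0s$,
$$|\langle x_T,a_T(k)\rangle|=\frac{|\langle W_Tx_T,r^k\rangle|}{t_k}\le\left(\sqrt{\delta/\rho_0}+o(1)\right)\|x_T\|^2.$$
Apply (5.7) to $w_i=x_ia_i$ for $i\in T$. By (5.14), its right-hand side is $O(\ell Q^{-b/2})$. The mean of $x_i^2$ over $\Gamma_1$ has variance at most $1/G$. Consequently, with high probability,
$$\frac{\|x_{\Gamma_1}\|^2}{|\Gamma_1|}\ge\rho_0-o(1),\qquad\max_{k\le\bar N}\frac{|\langle x_{\Gamma_1},a_{\Gamma_1}(k)\rangle|}{\|x_{\Gamma_1}\|^2}\le\sqrt{\delta/\rho_0}+o(1).\tag{5.16}$$

*Step 4: a reflection.* Identify $\mathbb R^{\Gamma_0}$ with $\mathbb R^{\Gamma_1}$ by ordering the indices. Let $P$ be the orthogonal projection onto $x_{\Gamma_1}^\perp$. On $\mathbb R^{\Gamma_1}\times\mathbb R^{\Gamma_0}$, define
$$O(w_1,w_0):=(w_1-Pw_1+Pw_0,\ w_0-Pw_0+Pw_1),$$
and let $O$ be the identity on the other coordinates. This map is symmetric and orthogonal, and it fixes $x$.

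Given the two samples, $BO$ has the same law as $B$. Hence, with high probability, (5.15) and (5.16) hold for both matrices. We mark the quantities belonging to $BO$ with a tilde.

We show by induction that $u^k=\tilde u^k$, and that this vector vanishes on $\Gamma_0\cup\Gamma_1$, for all $k\le\bar N$. Suppose this holds at step $k$. Then $Oh^k=h^k$, so $\tilde a(k)=Oa(k)$. The two updates therefore agree outside $\Gamma_0\cup\Gamma_1$. By (5.15), neither has an entry in $\Gamma_0$. On $\Gamma_1$,
$$a_{\Gamma_1}(k)=\frac{\langle x_{\Gamma_1},a_{\Gamma_1}(k)\rangle}{\|x_{\Gamma_1}\|^2}\,x_{\Gamma_1}+P\tilde a_{\Gamma_0}(k).$$
We have $\|x_{\Gamma_1}\|_\infty\le1$ and $\|Pw\|_\infty\le(1+|\Gamma_1|/\|x_{\Gamma_1}\|^2)\|w\|_\infty$. Thus (5.11), (5.15) and (5.16) give $\|a_{\Gamma_1}(k)\|_\infty<1$. The same argument applies to $\tilde a_{\Gamma_1}(k)$. This completes the induction.

*Step 5: conclusion.* Let $T'$ be the set of indices in $T$ used by $u^1,\dots,u^{\bar N}$. By Step 4, with high probability $T'$ misses an independent uniform sample of $T$ whose size tends to infinity. Hence $|T'|=o(s)$ with high probability.

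Since $|u_i^{k+1}|\le|u_i^k|+\eta|g_i^k|$, the first bound in (5.13) gives, for every $k$,
$$\|u^k_{T\setminus T'}\|\le\eta\|W_T\|\sum_{l\ge\bar N}\|r^l\|=O\left(\sqrt{s\ell}\,t_{\bar N}\right)=o(\sqrt s).$$
Because $\|x_{T\setminus T'}\|^2\ge(\rho_0-o(1))s$, this proves (a). ∎

## 6 Conclusion

With continuation, the fixed-point proximity algorithm of [10] has global guarantees that fail for fixed parameters. For a general convex fidelity term, slow continuation brings the $\ell_0$ objective down to the minimum of a matched $\ell_1$ model. Under restricted strong convexity, the algorithm makes $O(\kappa s)$ entries with the short steps required by its convergence theory.

For noiseless Gaussian measurements, the advantage over the $\ell_1$ model can be quantified. A coefficient that has been found and fitted without bias no longer obscures the smaller ones, so the logarithmic cost falls on $s_e$ coefficients instead of $s$. The resulting threshold is sharp at sublinear sparsity for a fixed amplitude law. It approaches $p=s$ at every density for signals of wide dynamic range.

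The Gaussian results use the identity frame and exact inner solves. The exact threshold at a fixed positive density remains open, as do its analogues for noisy data and redundant frames.
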